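\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Oset}{\mathrm{O}}
\newcommand{\Oc}{\mathrm{O}^{\mathsf{c}}}

\title{Robustness of Bayesian heavy-tailed linear regression\\ from a doubling inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Results in \textit{resolution of conflict} identify the limit of a posterior distribution when some observations are sent to infinity. \citet{gagnon2025} obtained this limit for linear regression with a normal--inverse-gamma prior and regularly or log-regularly varying errors, by splitting the parameter space and estimating each part. We prove the same theorem with one application of dominated convergence. The dominating function comes from the fact that doubling the argument of the error density reduces its value by a bounded factor. The proof needs no partition of the parameter space, no tail probability and no explicit integral, and it treats both types of tails at once. The prior enters through a single moment. As by-products, we determine exactly how many outliers the model withstands and shorten the corresponding proof for a generalized linear model.
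\end{abstract}

\section{Introduction}\label{sec:intro}

One aberrant response can move a regression line arbitrarily far when the errors are modelled as normal. The usual Bayesian remedy is an error density with heavy tails, such as the Student's $t$. The theory known as \textit{resolution of conflict} \citep{ohagan2012} justifies this remedy by sending the outliers to infinity and computing the limit of the posterior distribution. The limit of the suitably rescaled likelihood is easy to find. The work lies in showing that the normalizing constant, its integral against the prior, converges to the right value.

This theory goes back to \citet{dawid1973} and \citet{ohagan1979} for a location parameter. An unknown scale was added by \citet{andrade2011} and \citet{desgagne2015}, and linear regression was treated by \citet{gagnon2020}, \citet{hamura2022} and \citet{gagnon2023}, among others. The regression proofs are long. \citet{hamura2023} gave a shorter one for a particular log-Pareto density, which still relies on a covering of the coefficient space built from the design.

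The closest work to ours is \citet{gagnon2025}. Its main theorem covers regularly and log-regularly varying errors under the normal--inverse-gamma prior, and its proof is the simplest one of that theorem known to us. The coefficient space is cut into two regions that move with the outliers. On the first, the integrand is bounded by a lemma with four cases, according to the type of tail and the size of the scale parameter. The second is shown to be negligible by a union bound, a Gaussian tail estimate, a gamma integral and a comparison of rates for each type of tail. Propriety of the posteriors is proved separately.

We replace all of these steps by one inequality for the error density $f$:
\begin{equation}\label{eq:key}
 f\!\left(\frac{y-\mu}{\sigma}\right)\le K\,(1+\sigma+|\mu|)^{\gamma} f(y)
 \qquad\text{for all } y,\mu\in\re \text{ and } \sigma>0.
\end{equation}
It follows in a few lines from comparing $f(t)$ with $f(2t)$. It remains true when the regression line passes through an outlier, so no region has to be set aside. The assumption on the number of outliers lets us take $\gamma$ to be the reciprocal of their proportion. With $n$ observations and coefficient vector $\bbeta$, the rescaled likelihood is then at most a constant times $(1+1/\sigma+\|\bbeta/\sigma\|)^n$, whose prior expectation is finite.

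The ingredients are classical. Inequality \eqref{eq:key} is a location--scale form of Potter's bound \citep[Theorem 1.5.6]{bingham1987}, with the shift absorbed as in Peetre's inequality $1+|u+v|\le(1+|u|)(1+|v|)$. Iterated doubling is a standard way to obtain such bounds, and pairing them with dominated convergence is the usual proof of the lemma of \citet{breiman1965} on tails of products. In Bayesian robustness, \citet{hamura2025} use dominated convergence under a prior moment condition for a multivariate log-Pareto mixture. \citet{arashi2026} obtain posterior limits for multivariate normal scale mixtures, with outliers diverging at arbitrary rates and with coefficients independent of the precision matrix \textit{a priori}. The theorems stated in these two papers do not include the one considered here. We have not compared our argument with the proofs in their appendices, and we claim no priority for the general idea of a global bound.

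Section~\ref{sec:context} fixes the model and assumptions. Section~\ref{sec:result} establishes \eqref{eq:key} and states the theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes. The appendices contain the by-products and play no part in the main proof.

\section{Context, model and assumptions}\label{sec:context}

The setting and Assumptions~\ref{ass:PDF}--\ref{ass:size} are those of \citet{gagnon2025}. Given fixed vectors $\bx_1,\dots,\bx_n\in\re^p$, the responses $\by=(y_1,\dots,y_n)^T$ are modelled by
\[
 Y_i=\bx_i^T\bbeta+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\]
with $\bbeta\in\re^p$ and $\sigma>0$. The errors $\varepsilon_i$ have density $f$ and are independent of each other and of $(\bbeta,\sigma)$.

\begin{Assumption}\label{ass:PDF}
The density $f$ is even, non-increasing on $[0,\infty)$, and satisfies $0<f\le C$ for a constant $C$. For some $C_f,\alpha>0$, one of the following holds as $|y|\to\infty$:
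\begin{enumerate}
 \item[(i)] $f(y)\sim C_f\,|y|^{-(\alpha+1)}$ (regularly varying case);
 \item[(ii)] $f(y)\sim C_f\,|y|^{-1}(\log|y|)^{-(\alpha+1)}$ (log-regularly varying case).
\end{enumerate}
\end{Assumption}

Here $\sim$ means that the ratio tends to $1$. The Student's $t$ with $\alpha$ degrees of freedom is of type (i), and the log-Pareto-tailed normal of \citet{desgagne2015} is of type (ii). We set
\[
 \eta=\alpha \ \text{ in case (i)},\qquad \eta=0 \ \text{ in case (ii)},
\]
so that $\sigma^\eta$ is the function written $g(\sigma)$ in \citet{gagnon2025}.

\begin{Assumption}\label{ass:prior}
Under the prior, $\sigma^2$ is inverse-gamma, with arbitrary shape and scale, and $\bbeta\mid\sigma\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_p)$.
\end{Assumption}

We write $\pi$ for the prior density of $(\bbeta,\sigma)$ and $\E$ for expectation under it.

\section{Robustness characterization result}\label{sec:result}

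Let $\Oset\subseteq\{1,\dots,n\}$ index the outliers and let $\Oc$ be its complement. The $y_i$ with $i\in\Oc$ stay fixed. For $i\in\Oset$, we take $|y_i|=a_i+b_i\omega$ with $a_i>0$ and $b_i\ge1$, and let $\omega\to\infty$. We will only use that these $|y_i|$ tend to infinity.

The first proposition is the familiar limit of the likelihood term of an outlier \citep[e.g.,][Proposition 3]{gagnon2025}.

\begin{Proposition}\label{prop:limit}
Under Assumption~\ref{ass:PDF}, for fixed $\mu\in\re$ and $\sigma>0$,
\[
 \lim_{|y|\to\infty}\frac{f((y-\mu)/\sigma)}{f(y)}=\sigma^{1+\eta}.
\]
\end{Proposition}

\begin{proof}
With $z=(y-\mu)/\sigma$, we have $|y|/|z|\to\sigma$ and $\log|y|/\log|z|\to1$. Substitute (i) or (ii) in $f(z)/f(y)$.
\end{proof}

The second shows that one instance of this limit, $\mu=0$ and $\sigma=2$, controls the ratio everywhere.

\begin{Proposition}\label{prop:bound}
Under Assumption~\ref{ass:PDF}, for each $\gamma>1+\eta$ there is a constant $K$, depending only on $f$ and $\gamma$, for which \eqref{eq:key} holds.
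\end{Proposition}

\begin{proof}
By Proposition~\ref{prop:limit}, $f(t)/f(2t)\to2^{1+\eta}<2^\gamma$ as $t\to\infty$. Hence there is $r\ge1$ such that
\[
 f(t)\le2^\gamma f(2t)\qquad\text{for all } t\ge r.
\]
Given $y,\mu,\sigma$, put $z=(y-\mu)/\sigma$, $t=\max\{r,|z|\}$ and $s=1+\sigma+|\mu|$. Choose the integer $k\ge0$ with $s\le2^k<2s$. Then $|y|\le|\mu|+\sigma|z|\le st\le2^kt$. Doubling $k$ times and using monotonicity,
\[
 f(t)\le2^{k\gamma}f(2^kt)\le(2s)^\gamma f(y).
\]
Since $f(t)=\min\{f(r),f(z)\}\ge f(r)f(z)/C$, this gives \eqref{eq:key} with $K=2^\gamma C/f(r)$.
\end{proof}

Write $z_i=(y_i-\bx_i^T\bbeta)/\sigma$. The marginal density of the data and the posterior density are
\[
 m_\omega(\by)=\E\left[\prod_{i=1}^n\frac{f(z_i)}{\sigma}\right],
 \qquad
 \pi_\omega(\bbeta,\sigma\mid\by)=\frac{\pi(\bbeta,\sigma)}{m_\omega(\by)}\prod_{i=1}^n\frac{f(z_i)}{\sigma}.
\]
Their limiting versions are obtained by replacing the term of each outlier with $\sigma^\eta$:
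\[
 m(\by_{\Oc})=\E\left[\sigma^{\eta|\Oset|}\prod_{i\in\Oc}\frac{f(z_i)}{\sigma}\right],
 \qquad
 \pi(\bbeta,\sigma\mid\by_{\Oc})=\frac{\pi(\bbeta,\sigma)}{m(\by_{\Oc})}\,\sigma^{\eta|\Oset|}\prod_{i\in\Oc}\frac{f(z_i)}{\sigma}.
\]
In case (ii) this is the posterior given the non-outliers alone (\textit{whole robustness}). In case (i) each outlier leaves a factor $\sigma^\alpha$ (\textit{partial robustness}).

\begin{Assumption}\label{ass:size}
In case (i), $|\Oc|>\alpha|\Oset|$. In case (ii), $|\Oc|\ge|\Oset|$.
\end{Assumption}

The following is Theorem 1 of \citet{gagnon2025}, together with the propriety statement of Proposition 4 there.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{ass:PDF}, \ref{ass:prior} and \ref{ass:size}, the constants $m_\omega(\by)$ and $m(\by_{\Oc})$ are positive and finite, and as $\omega\to\infty$:
\begin{description}
 \item[(a)] $m_\omega(\by)/\prod_{i\in\Oset}f(y_i)\to m(\by_{\Oc})$;
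 \item[(b)] $\pi_\omega(\bbeta,\sigma\mid\by)\to\pi(\bbeta,\sigma\mid\by_{\Oc})$ at every $\bbeta\in\re^p$ and $\sigma>0$;
 \item[(c)] $\pi_\omega(\,\cdot\,,\cdot\mid\by)\to\pi(\,\cdot\,,\cdot\mid\by_{\Oc})$ in total variation, and hence in distribution.
\end{description}
\end{Theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Consider the positive functions of $(\bbeta,\sigma)$
\[
 L_\omega=\sigma^{-n}\prod_{i\in\Oc}f(z_i)\prod_{i\in\Oset}\frac{f(z_i)}{f(y_i)},
 \qquad
 L=\sigma^{\eta|\Oset|-|\Oc|}\prod_{i\in\Oc}f(z_i).
\]
By Proposition~\ref{prop:limit}, $L_\omega\to L$ pointwise. Result (a) reads $\E[L_\omega]\to\E[L]$, and the two posterior densities are $\pi L_\omega/\E[L_\omega]$ and $\pi L/\E[L]$.

Result (c) follows from (b), because pointwise convergence of probability densities to a probability density implies convergence in $L^1$ \citep{scheffe1947}. Result (b) follows from (a) and $0<\E[L]<\infty$. By dominated convergence, both (a) and the finiteness of all the constants follow once $L_\omega$ is bounded by a prior-integrable function that does not depend on $\omega$.

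Let $S=1+\sigma+\|\bbeta\|$, so that $1+\sigma+|\bx_i^T\bbeta|\le(1+\|\bx_i\|)S$. Apply $f\le C$ to the non-outliers and Proposition~\ref{prop:bound} to the outliers. For each $\gamma>1+\eta$, this gives a constant $K_1$, free of $\omega$, $\bbeta$ and $\sigma$, such that
\begin{equation}\label{eq:envelope}
 L_\omega\le K_1\,\sigma^{-n}S^{\gamma|\Oset|}.
\end{equation}
Assumption~\ref{ass:size} implies $(1+\eta)|\Oset|<n$, so we may choose $\gamma>1+\eta$ with $\gamma|\Oset|\le n$. As $S\ge1$,
\begin{equation}\label{eq:dominant}
 L_\omega\le K_1\,(S/\sigma)^n=K_1\left(1+\frac1\sigma+\left\|\frac{\bbeta}{\sigma}\right\|\right)^{n}.
\end{equation}
Under Assumption~\ref{ass:prior}, $1/\sigma^2$ is a gamma variable and $\bbeta/\sigma$ is a standard normal vector. Both have moments of every positive order, so the right-hand side is integrable. \qed

\section{Conclusion}\label{sec:conclusion}

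For a monotone error density, the pointwise limit that identifies the limiting posterior also supplies, through doubling, the bound needed to pass to the limit under the integral. The theorem of \citet{gagnon2025} thereby reduces to the finiteness of one prior moment. To carry the argument to another model, one bounds the rescaled likelihood term of a single observation, uniformly in that observation, and checks that the product of the bounds is integrable. Appendix~\ref{sec:GLM} gives an example.

The method does require prior moments. It does not replace the arguments of \citet{gagnon2020} and \citet{hamura2023} for improper or very heavy-tailed priors, where the non-outliers must provide the decay in $\bbeta$ that we discard by using $f\le C$.

\appendix

\section{Sharp form of Assumption~\ref{ass:size}}\label{sec:sharp}

Let $a>0$ be the shape parameter of the inverse-gamma prior, and set
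\[
 \Delta=|\Oc|+2a-\eta|\Oset|.
\]
For case (i), \citet{gagnon2025} remarks that Assumption~\ref{ass:size} can be relaxed to $\Delta>0$ and examines necessity numerically. Thresholds of the same kind are proved in other settings by \citet{hamura2024} and \citet{arashi2026}. Bound \eqref{eq:envelope}, which does not use Assumption~\ref{ass:size}, settles both directions here, including the boundary $\Delta=0$.

\begin{Theorem}\label{thm:sharp}
Let Assumptions~\ref{ass:PDF} and \ref{ass:prior} hold.
\begin{description}
 \item[(a)] If $\Delta>0$, all conclusions of Theorem~\ref{thm:main} hold. Moreover, if $\phi$ is measurable and $|\phi|\le S^q$ with $0\le q<\Delta$, the posterior expectation of $\phi$ converges to its expectation under $\pi(\,\cdot\,,\cdot\mid\by_{\Oc})$.
 \item[(b)] If $\Delta\le0$, then $m(\by_{\Oc})=\infty$ and, for every $T>0$, the posterior probability of $\{\sigma\le T\}$ tends to $0$.
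\end{description}
\end{Theorem}

\begin{proof}
The vector $\bZ=\bbeta/\sigma$ is standard normal and independent of $\sigma$, and $S\le(1+\sigma)(1+\|\bZ\|)$. Also, $\E[\sigma^{-n}]<\infty$, while $\E[\sigma^v\ind_{\{\sigma\ge1\}}]<\infty$ if and only if $v<2a$.

(a) The inequality $q<\Delta$ is the same as $(1+\eta)|\Oset|+q<n+2a$. Choose $\gamma>1+\eta$ with $u:=\gamma|\Oset|+q<n+2a$. By \eqref{eq:envelope},
\[
 S^qL_\omega\le K_1\,\sigma^{-n}(1+\sigma)^u(1+\|\bZ\|)^u,
\]
and the right-hand side is integrable. Taking $q=0$ provides the dominating function required in Section~\ref{sec:proof}. For general $q$, dominated convergence gives $\E[\phi L_\omega]/\E[L_\omega]\to\E[\phi L]/\E[L]$.

(b) Each posterior is proper, since $m_\omega(\by)\le C^n\E[\sigma^{-n}]$. On the event $\{\sigma\ge1,\ \|\bZ\|\le1\}$, we have $f(z_i)\ge f(|y_i|+\|\bx_i\|)>0$ for $i\in\Oc$. Thus, for some $c_0>0$,
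\[
 m(\by_{\Oc})=\E[L]\ge c_0\,\E[\sigma^{2a-\Delta}\ind_{\{\sigma\ge1\}}]=\infty,
\]
and $\E[L_\omega]\to\infty$ by Fatou's lemma. On the other hand, \eqref{eq:envelope} with any fixed $\gamma>1+\eta$ gives
\[
 \sup_\omega\E[L_\omega\ind_{\{\sigma\le T\}}]\le K_1(1+T)^{\gamma|\Oset|}\,\E[\sigma^{-n}]\,\E[(1+\|\bZ\|)^{\gamma|\Oset|}]<\infty.
\]
The posterior probability $\E[L_\omega\ind_{\{\sigma\le T\}}]/\E[L_\omega]$ therefore tends to $0$.
\end{proof}

In case (ii), $\Delta$ is always positive, so no restriction on the number of outliers is needed. The experiment of \citet{gagnon2025} with $n=20$, $a=2$ and $\alpha=10$ illustrates case (i). Two outliers give $\Delta=2$, and the posterior mean of $\bbeta$ converges. Three give $\Delta=-9$, and the scale escapes to infinity.

\section{The same argument for a generalized linear model}\label{sec:GLM}

In the robust gamma model of \citet{gagnon2024}, the variables $Y_i/\mu_i$, with $\mu_i=\exp(\bx_i^T\bbeta)$, are independent given $\bbeta$ and have a density $f_{\nu,c}$ on $(0,\infty)$. Theorem 2 of \citet{gagnon2025} treats fixed $\nu>1$ and $c<\sqrt\nu$, with independent sub-exponential priors on the coefficients. For such $\nu$ and $c$, the definition of the model makes $h(u):=e^uf_{\nu,c}(e^u)$ positive and continuous, proportional to $u^{-\lambda_{\mathrm r}}$ near $+\infty$ and to $|u|^{-\lambda_{\mathrm l}}$ near $-\infty$, with $\lambda_{\mathrm r},\lambda_{\mathrm l}>1$. We use nothing else about it. Sub-exponential variables have all moments, so the next result includes that theorem.

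\begin{Theorem}\label{thm:GLM}
In this model, suppose that $\|\bbeta\|$ has prior moments of every positive order, that $y_i$ is fixed for $i\in\Oc$, and that $|\log y_i|\to\infty$ for $i\in\Oset$. Then the marginal density of $\by$ divided by $\prod_{i\in\Oset}f_{\nu,c}(y_i)$ converges to the marginal density of $\by_{\Oc}$. The posterior density of $\bbeta$ converges to that given $\by_{\Oc}$, pointwise and in $L^1$.
\end{Theorem}

\begin{proof}
Let $w(u)=(1+u^+)^{\lambda_{\mathrm r}}(1+u^-)^{\lambda_{\mathrm l}}$, where $u^\pm=\max\{\pm u,0\}$. The product $hw$ lies between two positive constants, and $w(u)\le w(u-v)w(v)$ for all $u,v$. With $u=\log y_i$ and $v=\bx_i^T\bbeta$, there is thus a constant $K_2$ such that
\[
 \frac{f_{\nu,c}(y_i/\mu_i)/\mu_i}{f_{\nu,c}(y_i)}=\frac{h(u-v)}{h(u)}\le K_2\,\frac{w(u)}{w(u-v)}\le K_2\,w(v).
\]
For fixed $v$, the ratio $h(u-v)/h(u)$ tends to $1$ as $|u|\to\infty$. The likelihood term of a non-outlier is at most $(\sup h)/y_i$. Hence the rescaled likelihood converges pointwise to the likelihood of the non-outliers, and is bounded by a constant times $\prod_{i\in\Oset}w(\bx_i^T\bbeta)$. This bound grows at most polynomially in $\|\bbeta\|$, so it is integrable. Dominated convergence and Scheff\'e's lemma finish the proof as in Section~\ref{sec:proof}.
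\end{proof}

\section{Alternatives to Assumption~\ref{ass:prior}}\label{sec:alternative}

Section~\ref{sec:proof} uses the prior only to integrate \eqref{eq:dominant}. Theorem~\ref{thm:main} therefore holds, with the same proof, for every proper prior density such that
\[
 \E\left[\left(\frac{1+\|\bbeta\|}{\sigma}\right)^{n}\right]<\infty.
\]
If $\bbeta$ and $\sigma$ are independent, it is enough that $\E[\|\bbeta\|^n]$ and $\E[\sigma^{-n}]$ be finite. This covers the second class of priors in \citet[Appendix D]{gagnon2025}, in which $\beta_1,\dots,\beta_p,\sigma$ are independent, each $\beta_j$ is sub-exponential and $\sigma^2$ has finite inverse moments. It also allows dependent coefficients and polynomial tails, such as a multivariate Student's $t$ prior on $\bbeta$ with more than $n$ degrees of freedom.

\end{document}
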